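# Minimax-Optimal Reward-Biased Estimation for Linear Stochastic Bandits with Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reward-biased index LinRBMLE of Hung, Hsieh, Liu and Kumar is derived from a Gaussian pseudo-likelihood and has regret $O(d\sqrt T\log T)$ under sub-Gaussian noise. We ask whether the logarithm and the light tails are needed. For static or i.i.d. contexts, neither is needed once the $s$-th term of the pseudo-likelihood is weighted in proportion to $s$. The resulting index policy has expected regret at most $38\,d\sqrt T$ at every horizon, for any martingale noise of conditional variance at most one. This rate is minimax optimal. Under the same assumptions, no monotone bonus added to the unweighted least squares estimate attains $O(\sqrt T)$. The upper bound extends to generalized linear bandits.

## 1 Introduction

A controller that acts greedily on its parameter estimate may stop collecting the data that would correct that estimate (Borkar and Varaiya 1979). Kumar and Becker (1982) repaired this by adding to the log-likelihood a growing multiple $\alpha(t)$ of the optimal reward. Hung et al. (2021) carried this reward-biased maximum likelihood estimate (RBMLE) over to linear bandits. Substituting a Gaussian likelihood for the unknown one, they obtained the LinRBMLE index

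$$\widehat\theta_t^\top x+\tfrac12\alpha(t)\|x\|^2_{V_t^{-1}},\qquad \alpha(t)=\sqrt t, \tag{1}$$

where $\widehat\theta_t$ is the ridge estimate and $V_t$ is the design matrix. For sub-Gaussian noise they proved a regret bound of order $d\sqrt T\log T$.

The regret of (1) is at most

$$\sum_{t\le T}\frac{\|\widehat\theta_t-\theta_*\|_{V_t}^2}{\alpha(t)}+\sum_{t\le T}\alpha(t)\|x_t\|^2_{V_t^{-1}}, \tag{2}$$

and each sum contributes a logarithm. In the first, the squared error can be of order $d\log t$ under adaptive sampling (Lattimore 2023). In the second, Hung et al. replace $\alpha(t)$ by $\alpha(T)$, and their Appendix D notes that this step cannot be improved for general sequences.

However, (1) contains no confidence level, and the sequence $x_t$ is generated by the index itself. This suggests a question. *Does reward biasing need either the logarithm or the light tails? If not, which pseudo-likelihood should it use?*

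Two observations answer it. First, the chosen arm has a larger index than every other arm, and the usual analysis uses this only for the optimal arm. When contexts recur, the other arms include those that will be pulled in the future. The present design therefore already covers the future one, which removes the logarithm from the second sum. Second, if old observations are discounted polynomially, then the first sum is controlled by the second, using only the noise variance.

Our contributions are the following.

- We weight the $s$-th observation by $s/t$ and leave (1) otherwise unchanged. For static or i.i.d. contexts and noise variance at most one, the expected regret is at most $38\,d\sqrt T$ (Theorem 1). The recent logarithm-free bounds for general action sets (Wang 2026; arXiv:2612.40460) concern a fixed action set in the standard light-tailed model. To our knowledge, ours is the first such bound under finite variance, and the first for an index policy.
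- For sub-Gaussian noise and static or i.i.d. contexts, the original LinRBMLE already has expected regret $O(d\log(2d)\sqrt T)$ (Theorem 2).
- Under finite variance, unweighted least squares does not suffice. Only bonuses close to the reward-biased one come within logarithmic factors of $\sqrt T$, and none attains $O(\sqrt T)$ (Theorem 3).
- For generalized linear bandits we again remove the factor $\log T$, together with the auxiliary factor $\eta(t)$ of GLM-RBMLE (Theorem 4).

## 2 Problem Setup

In round $t$ the learner sees a finite set $\mathcal X_t$ of context vectors in the unit ball of $\mathbb R^d$. The number of arms is unrestricted. The learner selects $x_t\in\mathcal X_t$ and receives

$$r_t=\mu(\theta_*^\top x_t)+\varepsilon_t,\qquad\|\theta_*\|_2\le1 .$$

The link $\mu$ is known and continuously differentiable, with $\kappa_\mu\le\mu'\le L_\mu$ for some $\kappa_\mu\in(0,1]$. Put $\rho:=L_\mu/\kappa_\mu$. In the *standard* linear bandit, $\mu$ is the identity and $\kappa_\mu=\rho=1$.

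Let $\mathcal F_t$ contain everything observed before $r_t$, including $x_t$. Our standing assumption on the noise is

$$\mathbb E[\varepsilon_t\mid\mathcal F_t]=0,\qquad\mathbb E[\varepsilon_t^2\mid\mathcal F_t]\le1. \tag{3}$$

We call the noise *sub-Gaussian* if moreover $\mathbb E[e^{a\varepsilon_t}\mid\mathcal F_t]\le e^{a^2/2}$ for all real $a$.

The contexts may be chosen by an adaptive adversary. We call them *$\Gamma$-recurrent* if there is a measure $\nu$ such that, almost surely for every $t$,

$$\nu(\cdot)\le\mathbb P(\mathcal X_t\in\cdot\mid\text{rounds }1,\dots,t-1)\le\Gamma\,\nu(\cdot). \tag{4}$$

Static contexts and i.i.d. contexts with any law have $\Gamma=1$. For an unrestricted adversary we set $\Gamma=\infty$. The learner knows neither $\nu$, $\Gamma$ nor $T$.

For $y\in\mathcal X$, write $\Delta(y,\mathcal X):=\max_{x\in\mathcal X}\theta_*^\top(x-y)$. The cumulative regret is

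$$\mathcal R(T):=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\mu(\theta_*^\top x)-\mu(\theta_*^\top x_t)\Big)\le L_\mu\sum_{t=1}^T\Delta(x_t,\mathcal X_t).$$

## 3 Weighted RBMLE for Standard Linear Bandits

### 3.1 Index Derivation

Fix $\gamma\in\{0,1\}$. In round $t$ we use a Gaussian surrogate in which $r_s$ has variance $(t/s)^\gamma$. Its regularized log-likelihood is, up to a constant,

$$\ell_t(\theta):=-\frac12\sum_{s<t}(s/t)^\gamma(r_s-\theta^\top x_s)^2-\frac12\|\theta\|_2^2 .$$

The learner selects an arm that maximizes

$$\mathcal I_t(x):=\max_\theta\big\{\ell_t(\theta)+\sqrt t\,\theta^\top x\big\}. \tag{5}$$

Completing the square shows that this is the rule (1) with

$$V_t:=I+\sum_{s<t}(s/t)^\gamma x_sx_s^\top,\qquad\widehat\theta_t:=V_t^{-1}\sum_{s<t}(s/t)^\gamma r_sx_s .$$

The choice $\gamma=0$ is LinRBMLE with the tuning used by Hung et al. We call the choice $\gamma=1$ W-LinRBMLE.

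> **Algorithm 1: W-LinRBMLE**
>
> Initialize $A\leftarrow0\in\mathbb R^{d\times d}$ and $y\leftarrow0\in\mathbb R^d$. For $t=1,2,\dots$:
> 1. Observe $\mathcal X_t$. Set $V_t\leftarrow I+A/t$ and $\widehat\theta_t\leftarrow V_t^{-1}y/t$.
> 2. Pull $x_t\in\arg\max_{x\in\mathcal X_t}\{\widehat\theta_t^\top x+\frac12\sqrt t\,\|x\|^2_{V_t^{-1}}\}$ and observe $r_t$.
> 3. Set $A\leftarrow A+t\,x_tx_t^\top$ and $y\leftarrow y+t\,r_tx_t$.

### 3.2 Regret Bound for the Weighted Index

The three lemmas below hold for both values of $\gamma$. We keep $\kappa_\mu$ and $\rho$ in their statements because they also hold for the index of Section 4. Define

$$G_t:=\sum_{s<t}(s/t)^\gamma\varepsilon_sx_s-\kappa_\mu\theta_*,\qquad B_t:=\|G_t\|^2_{V_t^{-1}},\qquad c_t:=\frac{B_t}{\sqrt t}+\sqrt t\,\|x_t\|^2_{V_t^{-1}},$$

$$u_t:=\log\big(1+\|x_t\|^2_{V_t^{-1}}\big),\qquad U_t:=\sum_{s<t}(s/t)^\gamma u_s .$$

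In the standard model $B_t=\|\widehat\theta_t-\theta_*\|_{V_t}^2$, so $\sum_tc_t$ is the quantity (2).

**Lemma 1.** *In every round, $\kappa_\mu\Delta(x_t,\mathcal X_t)\le c_t$. Moreover, every $y\in\mathcal X_t$ satisfies*

$$\sqrt t\,\|y\|^2_{V_t^{-1}}\le6\rho\,\big(\kappa_\mu\Delta(y,\mathcal X_t)+c_t\big). \tag{6}$$

**Lemma 2.** *Let $\zeta_t:=B_t-1-U_t$. Then $\mathbb E\zeta_t\le0$. If the noise is sub-Gaussian, then $\mathbb Ee^{\zeta_t/2}\le1$.*

**Lemma 3.** *Let the contexts be $\Gamma$-recurrent. Fix $T$ and put $h:=\frac1{d\sqrt T}\sum_{t\le T}\mathbb Ec_t$. Then*

$$\sum_{t\le T}\sqrt t\;\mathbb Eu_t\le d\sqrt T\,\big(4+\log(1+12\rho\Gamma h)\big). \tag{7}$$

*For static contexts the same holds on every sample path, with $\Gamma=1$ and with the expectations removed from (7) and from $h$.*

The proofs are in Appendices A–C.

**Remark 1.** Lemma 3 takes the place of the elliptical potential lemma. The argument of its logarithm is the normalized regret bound $h$, where the usual lemma has $T$. For $\gamma=1$, Lemma 2 bounds $h$ in terms of the left side of (7). Together they give $h\le C+C\log(1+h)$, which forces $h$ to be bounded.

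**Theorem 1.** *Under (3), W-LinRBMLE satisfies, for all $d$ and $T$,*

$$\mathbb E\mathcal R(T)\le d\sqrt T\,\big(38+4\log\min\{\Gamma,T\}\big).$$

*In particular, $\mathbb E\mathcal R(T)\le38\,d\sqrt T$ for static or i.i.d. contexts.*

*If the contexts are static and the noise is sub-Gaussian, then for each $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R(T)\le\sqrt T\,\big(38\,d+5\log(1/\delta)\big).$$

The proof is in Appendix D.

**Remark 2.** The rate $d\sqrt T$ is optimal. On the unit ball, with standard Gaussian noise and $T\ge d^2$, every policy has expected regret $\Omega(d\sqrt T)$ for some $\|\theta_*\|_2\le1$ (Lattimore and Szepesvári 2020, Theorem 24.2). The same then holds on a finite $1/T$-net of the ball. Some restriction on the contexts is also necessary, since unrestricted sequences can force regret $\Omega(d\sqrt{T\log T})$ when $T\ge d^5$ (Li, Wang, and Zhou 2019).

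**Remark 3.** Algorithm 1 does not use the variance bound. If the conditional variance is at most $\sigma^2$, Lemma 2 becomes $\mathbb EB_t\le1+\sigma^2\mathbb EU_t$. For $\Gamma=1$, the same proof then gives expected regret $O\big((1+\sigma^2)\log(2+\sigma^2)\,d\sqrt T\big)$.

### 3.3 Regret Bounds for Unweighted Indices

We next examine what is possible without the weights, starting with the original algorithm.

**Theorem 2.** *LinRBMLE ($\gamma=0$) satisfies the following.*

*(a) Under (3), for arbitrary contexts, $\mathbb E\mathcal R(T)\le2\sqrt T+3.5\,d\sqrt T\log(1+T/d)$.*

*(b) For sub-Gaussian noise and $\Gamma$-recurrent contexts, $\mathbb E\mathcal R(T)\le C\,d\sqrt T\log(2d\Gamma)$, where $C$ is a universal constant.*

An *unweighted index policy* computes $\widehat\theta_t$ and $V_t$ with $\gamma=0$ and maximizes

$$\widehat\theta_t^\top x+\beta_t\big(\|x\|_{V_t^{-1}}\big),$$

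breaking ties by arm label. The bonus $\beta_t(w)$ may be any deterministic function that is nondecreasing in both $t$ and $w$, with $\beta_t(0)=0$. The class includes LinRBMLE, LinUCB and capped quadratic bonuses, under any nondecreasing schedules.

Let $\mathfrak R(T)$ be the supremum of the expected regret of such a policy in dimension $d=2$. The supremum is over static contexts, $\|\theta_*\|_2\le1$, and i.i.d. noise satisfying (3).

**Theorem 3.** *Every unweighted index policy has the following properties.*

*(a) Suppose that $\mathfrak R(2T)\le Q\sqrt T$ for some $T$ and $Q\ge1$, and put $Q':=81Q$. Then, for integers $n$,*

$$\beta_T(n^{-1/2})\le\frac{Q\sqrt T}{n}\qquad\text{if }\ Q\sqrt T<n\le T, \tag{8}$$

$$\beta_T(n^{-1/2})\ge\frac{\sqrt T}{Q'n}\qquad\text{if }\ \frac{\sqrt T}{Q'}\le n\le\frac T{Q'^2}. \tag{9}$$

*In particular, if $\beta_t(w)$ is linear in $w$, as in LinUCB, then $\mathfrak R(T)=\Omega(T^{2/3})$.*

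*(b) $\sup_T\mathfrak R(T)/\sqrt T=\infty$.*

Theorems 2 and 3 are proved in Appendices E and F.

**Remark 4.** Part (a) recovers the reward-biased bonus from a performance requirement. A policy with regret $\widetilde O(\sqrt T)$ under finite variance must have $\beta_t(w)=\sqrt t\,w^2$ up to logarithmic factors on the stated range. By Theorem 2(a), that bonus does achieve $\widetilde O(\sqrt T)$. Part (b) shows that no change of bonus removes the remaining factor, whereas by Theorem 1 a change of pseudo-likelihood does.

## 4 Weighted RBMLE for Generalized Linear Bandits

### 4.1 Index Derivation

Let $b$ be an antiderivative of $\mu$. We apply the same weights to the exponential-family surrogate:

$$\ell_t(\theta):=\sum_{s<t}(s/t)^\gamma\big(r_s\theta^\top x_s-b(\theta^\top x_s)\big)-\frac{\kappa_\mu}2\|\theta\|_2^2. \tag{10}$$

W-GLM-RBMLE takes $\gamma=1$ and pulls an arm maximizing (5). Each index is the value of a strongly concave maximization problem. For the identity link this is Algorithm 1.

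### 4.2 Regret Bound for W-GLM-RBMLE

**Theorem 4.** *Under (3), W-GLM-RBMLE satisfies, for all $d$ and $T$,*

$$\mathbb E\mathcal R(T)\le\rho\,d\sqrt T\,\big(38+4\log\min\{\rho\Gamma,T\}\big).$$

The proof is in Appendix D.

**Remark 5.** GLM-RBMLE inflates the bias by a factor $\eta(t)\to\infty$ when comparing arms. Its bound has a coefficient of order $\rho^4$ and a burn-in time determined by $\eta$. Theorem 4 needs neither the inflation nor the burn-in. For logistic bandits, bounds whose leading term is free of $\kappa_\mu$ are known (Abeille, Faury, and Calauzènes 2021). Theorem 4 improves their dependence on $T$, but not on $\kappa_\mu$.

## 5 Related Work

The index (1) appears in the experimental design literature. Pronzato (2000) studied it for a fixed design space and proved strong consistency and convergence of the average reward. Cowan and Katehakis (2015) found the almost sure regret of its multi-armed version under weak moment assumptions. Quadratic bonuses for linear models were also used by Jun et al. (2017), Simchi-Levi, Zheng, and Zhu (2023), and Oh and Lee (2026), whose bounds for linear bandits retain logarithmic factors. Xu and Zeevi (2020) exploit i.i.d. contexts by evaluating past policies at the current context. Lemma 3 makes a related comparison with future actions, and only in the analysis.

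For multi-armed bandits, the logarithm was removed by Audibert and Bubeck (2009), and under heavy tails by Wei and Srivastava (2021). For linear bandits, Zhang, Hadiji, and Combes (2025) removed it on ellipsoids. Wang (2026) obtained $O(d\sqrt T)$ on any fixed compact set by phased elimination, and arXiv:2612.40460 obtains it by randomized sampling. The latter method needs only linear optimization over the arms, whereas ours maximizes a convex quadratic. Its authors ask for high-probability bounds that require no tuning to the confidence level. Theorem 1 gives such a bound for Algorithm 1. For arbitrary oblivious contexts, Li et al. (2021) attain $d\sqrt{T\log T}$ up to iterated logarithms.

Work on heavy-tailed bandits usually follows Bubeck, Cesa-Bianchi, and Lugosi (2013) in using a robust estimator. For linear bandits, truncation, median-of-means and Huber regression give $\widetilde O(d\sqrt T)$ regret under finite variance (Shao et al. 2018; Li and Sun 2023; Tajdini, Scarlett, and Jamieson 2025). These methods also give high-probability bounds under heavy tails, and some allow infinite variance. We claim neither.

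We borrow three techniques. The recursion in Lemma 2 goes back to Lai and Wei (1982). Its exponential form is the method of mixtures, as used by Abbasi-Yadkori, Pál, and Szepesvári (2011). Weights proportional to time are a known way to remove a logarithm in stochastic gradient descent (Lacoste-Julien, Schmidt, and Bach 2012). In linear bandits, discounted least squares has been used to track a drifting parameter (Russac, Vernade, and Cappé 2019). Here the parameter is fixed.

## 6 Conclusion

With a linearly weighted pseudo-likelihood, the reward-biased index is minimax optimal for static and i.i.d. contexts, assuming only finite noise variance. No unweighted index policy has this property. We have not determined whether the factor $\log(2d)$ in Theorem 2(b) is necessary, or whether the factor $\log\Gamma$ in Theorem 1 can be reduced.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

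Abeille, M.; Faury, L.; and Calauzènes, C. 2021. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.

arXiv:2612.40460. Efficient randomized sampling for linear bandits with optimal minimax regret.

Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.

Borkar, V.; and Varaiya, P. 1979. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Trans. Automatic Control* 24(6).

Bubeck, S.; Cesa-Bianchi, N.; and Lugosi, G. 2013. Bandits with heavy tail. *IEEE Trans. Information Theory* 59(11).

Cowan, W.; and Katehakis, M. N. 2015. Minimal-exploration allocation policies: Asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

Hung, Y.-H.; Hsieh, P.-C.; Liu, X.; and Kumar, P. R. 2021. Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*. arXiv:2010.04091.

Jun, K.-S.; Bhargava, A.; Nowak, R.; and Willett, R. 2017. Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*.

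Kumar, P. R.; and Becker, A. 1982. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automatic Control* 27(1).

Lacoste-Julien, S.; Schmidt, M.; and Bach, F. 2012. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Lai, T. L.; and Wei, C. Z. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10(1).

Lattimore, T. 2023. A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, X.; and Sun, Q. 2023. Variance-aware robust reinforcement learning with linear function approximation under heavy-tailed rewards. arXiv:2303.05606.

Li, Y.; Wang, Y.; Chen, X.; and Zhou, Y. 2021. Tight regret bounds for infinite-armed linear contextual bandits. *AISTATS*.

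Li, Y.; Wang, Y.; and Zhou, Y. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.

Oh, M.; and Lee, H. 2026. Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

Pronzato, L. 2000. Adaptive optimization and D-optimum experimental design. *Annals of Statistics* 28(6).

Russac, Y.; Vernade, C.; and Cappé, O. 2019. Weighted linear bandits for non-stationary environments. *NeurIPS*.

Shao, H.; Yu, X.; King, I.; and Lyu, M. R. 2018. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*.

Simchi-Levi, D.; Zheng, Z.; and Zhu, F. 2023. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

Tajdini, A.; Scarlett, J.; and Jamieson, K. 2025. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv preprint.

Wang, K. 2026. Arm elimination is optimal for linear bandits. arXiv:2612.23457.

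Wei, L.; and Srivastava, V. 2021. Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters* 5(4).

Xu, Y.; and Zeevi, A. 2020. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.

Zhang, R.; Hadiji, H.; and Combes, R. 2025. Linear bandits on ellipsoids: Minimax optimal algorithms. *COLT*.

# Appendix

## A Proof of Lemma 1

We work with (10), which contains the standard case up to an additive constant. Its gradient at $\theta_*$ is $G_t$, and $\kappa_\mu V_t\preceq-\nabla^2\ell_t\preceq L_\mu V_t$ everywhere. Write $\|\cdot\|$ for $\|\cdot\|_{V_t^{-1}}$. Expanding $\ell_t$ around $\theta_*$ and maximizing the two quadratic bounds gives, for every $x$,

$$\frac{\|G_t+\sqrt t\,x\|^2}{2L_\mu}\le\mathcal I_t(x)-\ell_t(\theta_*)-\sqrt t\,\theta_*^\top x\le\frac{\|G_t+\sqrt t\,x\|^2}{2\kappa_\mu}.$$

We have $\mathcal I_t(y)\le\mathcal I_t(x_t)$ and $\|G_t+\sqrt t\,x_t\|^2\le2\sqrt t\,c_t$. Hence

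$$\kappa_\mu\Delta(x_t,\mathcal X_t)+\frac{\|G_t+\sqrt t\,y\|^2}{2\rho\sqrt t}\le\kappa_\mu\Delta(y,\mathcal X_t)+c_t .$$

Taking $y$ optimal proves the first claim. For general $y$,

$$t\|y\|^2\le2\|G_t+\sqrt t\,y\|^2+2B_t\le4\rho\sqrt t\,\big(\kappa_\mu\Delta(y,\mathcal X_t)+c_t\big)+2\sqrt t\,c_t .$$

Since $\rho\ge1$, this implies (6). ∎

## B Proof of Lemma 2

Let $p_t:=(t/(t+1))^\gamma$. Then $U_{t+1}=p_t(U_t+u_t)$ and

$$(G_{t+1},V_{t+1})=p_t\,\big(G_t+\varepsilon_tx_t,\ V_t+x_tx_t^\top\big)+(1-p_t)\,(-\kappa_\mu\theta_*,\ I).$$

Put $B_t^+:=\|G_t+\varepsilon_tx_t\|^2_{(V_t+x_tx_t^\top)^{-1}}$. The map $(g,V)\mapsto g^\top V^{-1}g$ is jointly convex and $\|\kappa_\mu\theta_*\|_2\le1$, so $B_{t+1}\le p_tB_t^++1-p_t$. Therefore

$$\zeta_1\le0,\qquad\zeta_{t+1}\le p_t\,\big(\zeta_t+B_t^+-B_t-u_t\big). \tag{11}$$

By (3), the cross term in $B_t^+$ has conditional mean zero, and

$$\mathbb E[B_t^+\mid\mathcal F_t]\le B_t+\frac{\|x_t\|^2_{V_t^{-1}}}{1+\|x_t\|^2_{V_t^{-1}}}\le B_t+u_t .$$

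Induction in (11) gives $\mathbb E\zeta_t\le0$.

Now let the noise be sub-Gaussian, and define

$$F(g,V):=(2\pi)^{-d/2}\int e^{v^\top g-\frac12v^\top Vv}\,dv=(\det V)^{-1/2}\exp\big(\tfrac12\|g\|^2_{V^{-1}}\big).$$

Taking conditional expectations inside the integral shows that, for $\mathcal F_t$-measurable $g$ and $V\succ0$,

$$\mathbb E\big[F(g+\varepsilon_tx_t,\,V+x_tx_t^\top)\mid\mathcal F_t\big]\le F(g,V). \tag{12}$$

With $(g,V)=(G_t,V_t)$, this reads $\mathbb E[e^{(B_t^+-B_t-u_t)/2}\mid\mathcal F_t]\le1$. By (11) and Jensen's inequality, $\mathbb Ee^{\zeta_{t+1}/2}\le(\mathbb Ee^{\zeta_t/2})^{p_t}$. The second claim follows by induction. ∎

## C Proof of Lemma 3

Lemma 2 shows that $h$ is finite. Define the deterministic quantities

$$\bar V:=I+\sum_{s\le T}\mathbb E[x_sx_s^\top],\qquad f_t:=1+6\rho\Gamma\Big(\frac{\sqrt T\,\mathbb Ec_t}d+h\Big),\qquad m_t:=\sqrt{T/t}\;f_t .$$

Note that $\frac1T\sum_{t\le T}f_t=1+12\rho\Gamma h$.

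**Step 1: the present design covers the future one.** Fix $t\le T$ and let

$$\Psi(V,\mathcal X):=\max_{y\in\mathcal X}\big\{\sqrt t\,\|y\|^2_{V^{-1}}-6\rho\kappa_\mu\Delta(y,\mathcal X)\big\}.$$

An optimal $y$ shows that $\Psi\ge0$, and (6) gives $\Psi(V_t,\mathcal X_t)\le6\rho c_t$.

Take an independent copy of the entire run, and mark its variables by primes. By (4), the law of $\mathcal X_s'$ is at most $\Gamma\nu$. The matrix $V_t$ is determined by rounds $1,\dots,t-1$, so the conditional law of $\mathcal X_t$ given $V_t$ is at least $\nu$. Thus, for every $s\le T$,

$$\mathbb E\Psi(V_t,\mathcal X_s')\le\Gamma\,\mathbb E\!\int\!\Psi(V_t,\cdot)\,d\nu\le\Gamma\,\mathbb E\Psi(V_t,\mathcal X_t)\le6\rho\Gamma\,\mathbb Ec_t .$$

Lemma 1, applied to the copy, gives $\kappa_\mu\Delta(x_s',\mathcal X_s')\le c_s'$. Hence

$$\sqrt t\;\mathbb E\|x_s'\|^2_{V_t^{-1}}\le6\rho\,(\Gamma\,\mathbb Ec_t+\mathbb Ec_s). \tag{13}$$

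Summing over $s$, and using independence and $\operatorname{tr}V_t^{-1}\le d$, we obtain

$$\mathbb E\operatorname{tr}(V_t^{-1}\bar V)\le d+\frac{6\rho\Gamma}{\sqrt t}\big(T\,\mathbb Ec_t+d\sqrt T\,h\big)\le d\,m_t. \tag{14}$$

**Step 2: the remaining growth of the determinant.** We have

$$s^\gamma(V_s+x_sx_s^\top)\preceq(s+1)^\gamma V_{s+1},\qquad V_T+x_Tx_T^\top\preceq I+\sum_{s\le T}x_sx_s^\top .$$

Since $u_s=\log\det(V_s+x_sx_s^\top)-\log\det V_s$, telescoping gives

$$\sum_{s=t}^Tu_s\le\gamma d\log\frac Tt+\log\det\Big(I+\sum_{s\le T}x_sx_s^\top\Big)-\log\det V_t. \tag{15}$$

By concavity, the middle term has expectation at most $\log\det\bar V$. The AM–GM inequality gives $\log\det(V_t^{-1}\bar V)\le d\log(\operatorname{tr}(V_t^{-1}\bar V)/d)$. By Jensen's inequality and (14),

$$\sum_{s=t}^T\mathbb Eu_s\le d\log\frac Tt+d\log m_t. \tag{16}$$

**Step 3: summation by parts.** Let $\pi_t:=(\sqrt t-\sqrt{t-1})/\sqrt T$ for $t\le T$. These weights sum to one and satisfy

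$$\tfrac12\sqrt{T/t}\le T\pi_t\le\sqrt{T/t},\qquad\sum_t\pi_t\log\frac Tt\le\int_0^1\frac{\log(1/v)}{2\sqrt v}\,dv=2. \tag{17}$$

In particular $m_t\le\frac Tt\cdot\frac{f_t}{T\pi_t}$, so Jensen's inequality yields

$$\sum_t\pi_t\log m_t\le2+\log\Big(\frac1T\sum_tf_t\Big)=2+\log(1+12\rho\Gamma h). \tag{18}$$

Finally, $\sum_t\sqrt t\,u_t=\sqrt T\sum_t\pi_t\sum_{s=t}^Tu_s$. Combining (16)–(18) proves (7).

For static contexts, $x_s$ itself belongs to $\mathcal X_t$. Lemma 1 then gives $\sqrt t\,\|x_s\|^2_{V_t^{-1}}\le6\rho(c_t+c_s)$ on every path. This replaces (13), and the rest of the argument applies without expectations. ∎

## D Proofs of Theorems 1 and 4

Here $\gamma=1$. Lemma 1 gives $\mathcal R(T)\le\rho\sum_{t\le T}c_t$. Because $\|x_t\|^2_{V_t^{-1}}\le1$, we have $\|x_t\|^2_{V_t^{-1}}\le1.5\,u_t$. Also,

$$\sum_{t\le T}\frac{U_t}{\sqrt t}\le\sum_{s\le T}s\,u_s\sum_{t>s}t^{-3/2}\le2\sum_{s\le T}\sqrt s\,u_s .$$

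Substituting $B_t=1+\zeta_t+U_t$, we obtain on every path

$$\sum_{t\le T}c_t\le2\sqrt T+\sum_{t\le T}\frac{\zeta_t}{\sqrt t}+3.5\sum_{t\le T}\sqrt t\,u_t. \tag{19}$$

**Recurrent contexts.** Take expectations in (19) and apply Lemmas 2 and 3. This gives

$$h\le16+3.5\log(\rho\Gamma)+3.5\log(1+12h).$$

The tangent bound $\log z\le\log420-1+z/420$ shows that $3.5\log(1+12h)\le17.7+h/10$. Therefore

$$0.9\,h\le33.7+3.5\log(\rho\Gamma), \tag{20}$$

and so $h\le38+4\log(\rho\Gamma)$.

**Arbitrary contexts.** By (15) and $V_t\succeq I$,

$$\sum_{s=t}^Tu_s\le d\log(T/t)+d\log(1+T/d).$$

Summation by parts and (17) give $\sum_t\sqrt t\,u_t\le d\sqrt T\,(2+\log(1+T/d))$. By (19), $h\le9+3.5\log(1+T/d)\le38+4\log T$.

Since $\mathbb E\mathcal R(T)\le\rho\,d\sqrt T\,h$, these two bounds prove Theorem 4. The case $\rho=1$ is the first part of Theorem 1.

**The tail bound.** Let $\bar\zeta$ be the average of $\zeta_1,\dots,\zeta_T$ with weights proportional to $t^{-1/2}$. Lemma 2 and convexity give $\mathbb Ee^{\bar\zeta/2}\le1$. With probability at least $1-\delta$, therefore, $\bar\zeta\le2\log(1/\delta)$, and then

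$$\sum_{t\le T}\zeta_t/\sqrt t\le4\sqrt T\log(1/\delta).$$

On this event, combine (19) with the pathwise form of Lemma 3. In place of (20) we get $0.9\,h\le33.7+4\log(1/\delta)/d$, where now $h=\sum_tc_t/(d\sqrt T)$. The stated bound follows. ∎

## E Proof of Theorem 2

**Part (a).** For $\gamma=0$, (15) gives $U_t\le\sum_{s\le T}u_s\le d\log(1+T/d)$. By Lemmas 1 and 2,

$$\mathbb E\mathcal R(T)\le\sum_t\mathbb Ec_t\le2\sqrt T\,\big(1+d\log(1+T/d)\big)+1.5\,d\sqrt T\log(1+T/d).$$

**Part (b).** We use the notation of Appendix C. Fix $t\le T$ and let $Z:=\sum_{s<t}\varepsilon_sx_s$. For each integer $n\ge1$, iterating (12) shows that

$$Y_n:=\frac{F(Z,\,V_t+\bar V/n)}{F(0,\,I+\bar V/n)}$$

has expectation at most one. Hence $\mathbb E\sum_nY_n/n^2\le2$. The determinants in $Y_n$ satisfy

$$\frac{\det(V_t+\bar V/n)}{\det(I+\bar V/n)}\le\det(I+n\bar V^{-1}V_t)\le n^d\exp\operatorname{tr}(\bar V^{-1}V_t).$$

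Consider the random integer $N:=\lceil\operatorname{tr}(V_t^{-1}\bar V)\rceil$. Then $\bar V/N\preceq V_t$, so

$$\log Y_N\ge\tfrac14\|Z\|^2_{V_t^{-1}}-\tfrac d2\log N-\tfrac12\operatorname{tr}(\bar V^{-1}V_t).$$

Jensen's inequality gives $\mathbb E\log(Y_N/N^2)\le\log2$. We also have $\mathbb E\operatorname{tr}(\bar V^{-1}V_t)\le d$, and $\mathbb EN\le2dm_t$ by (14). Thus

$$\tfrac14\mathbb E\|Z\|^2_{V_t^{-1}}\le\log2+\tfrac d2+\big(2+\tfrac d2\big)\log(2dm_t).$$

Since $B_t\le2+2\|Z\|^2_{V_t^{-1}}$, it follows that $\mathbb EB_t\le12d+20d\log(2dm_t)$.

By (17), $t^{-1/2}\le2\sqrt T\pi_t$. Using (18) for the first term of $c_t$ and (7) for the second, we obtain

$$h\le110+40\log(2d)+42\log(1+12\Gamma h).$$

As in Appendix D, a tangent bound gives $h\le C\log(2d\Gamma)$. ∎

## F Proof of Theorem 3

Let $\mathsf P_J$ be the law that takes the value $-J$ with probability $q:=1/(1+J^2)$, and the value $1/J$ otherwise. It has mean zero and variance one. We call the value $-J$ an *outlier*. Note that $\mathfrak R$ is nondecreasing.

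### F.1 Part (a)

We use the two arms $e_1$ and $0$, labeled so that ties go to $e_1$. The zero arm always has index zero.

Suppose (8) fails. Choose $\Delta$ with $Q\sqrt T/n<\Delta<\min\{1,\beta_T(n^{-1/2})\}$. Let $\theta_*=-\Delta e_1$, with no noise. The estimated reward of $e_1$ is at least $-\Delta$. From round $T$ on, its index is therefore positive until it has been pulled $n$ times. Thus $\mathfrak R(2T)\ge n\Delta>Q\sqrt T$, a contradiction.

Suppose (9) fails. Put $\Delta:=\sqrt T/(Q'n)$, so that

$$\beta_T(n^{-1/2})<\Delta\le1,\qquad n\Delta^2\ge1,\qquad2n\le T/2 .$$

Let $\theta_*=\Delta e_1$, with noise $\mathsf P_J$ for $J:=6n\Delta$. The policy pulls $e_1$ until the first outlier. If that outlier occurs in one of the rounds $n+1,\dots,2n$, the sum of the rewards is then at most

$$2n\Delta+2n/J-J\le-\tfrac{11}3n\Delta .$$

The estimate is then below $-\Delta$, so $e_1$ is not pulled again up to round $T$. Since $J^2\ge36n$, this event has probability at least

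$$nq(1-2nq)\ge0.9\,n/J^2=1/(40n\Delta^2).$$

It causes regret at least $\Delta T/2$. Hence $\mathfrak R(T)\ge T/(80n\Delta)>Q\sqrt T$, a contradiction.

Finally, let $\beta_T$ be linear. Put $Q:=\max\{1,\mathfrak R(2T)/\sqrt T\}$ and $a:=\sqrt T/Q'$. If $a<2$, then $Q>\sqrt T/162$. Otherwise, (8) with $n=T$ and (9) with $n=\lceil a\rceil$ give $\sqrt{a/2}\le\beta_T(1)\le Q$. In both cases $162\,Q^3\ge\sqrt T$, which proves $\mathfrak R(T)=\Omega(T^{2/3})$. ∎

### F.2 Part (b)

Suppose that some $Q\ge1$ satisfies $\mathfrak R(2T)\le Q\sqrt T$ for all $T$. Then (8) and (9) hold at every horizon. We construct $k$ suboptimal arms in the plane, each of which can capture the policy after a single outlier. Each will contribute a fixed multiple of $\sqrt T$ to the expected regret.

**The instance.** Set

$$\chi:=(20Q')^{-2},\qquad D:=40Q/\chi,$$

and fix an integer $k>65DQ/\chi$. Let $M$ be sufficiently large in terms of $Q$ and $k$, and then let $T\to\infty$. Constants in asymptotic notation may depend on $Q$, $k$ and $M$.

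Let $\theta_*:=(1,1)^\top/\sqrt2$ and $z(v):=2^{-k-4}(1-v,v)^\top$. Every $z(v)$ has the same mean reward $\mu_0:=2^{-k-4}/\sqrt2$. The arms are $z(0)$, $z(1)$ and

$$y_j:=(1-\Delta_j/\mu_0)\,z(2^j),\qquad\Delta_j:=M^{j-k-1},\qquad j=1,\dots,k .$$

All arms have Euclidean norm at most $1/8$, and $y_j$ has gap $\Delta_j$. The noise is $\mathsf P_J$ with $J:=D\sqrt T$.

For $t\le T$ we can write

$$\widehat\theta_t-\theta_*=-JV_t^{-1}\sum_{s<t:\ \varepsilon_s=-J}x_s+\xi_t,\qquad\|\xi_t\|_{V_t}\le1+\frac{\sqrt t}J\le2. \tag{21}$$

Here $\xi_t$ collects the ridge term and the noise values $1/J$. Its bound follows from $\|\sum_{s<t}a_sx_s\|^2_{V_t^{-1}}\le\sum_{s<t}a_s^2$.

**Step 1: the run without outliers.** Call this deterministic run, up to round $T$, the *quiet path*. It has probability at least $1-T/J^2\ge3/4$, so its regret up to any round $t$ is at most $2Q\sqrt t$. It therefore pulls the arms $y_j$ only $O(\sqrt t)$ times in the first $t$ rounds.

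Let $N_0(t)$ and $N_1(t)$ count its pulls of $z(0)$ and $z(1)$ through round $t$. We claim that, for some $t_0$ independent of $T$,

$$\min\{N_0(t),N_1(t)\}\ge\chi t\qquad(t_0\le t\le T). \tag{22}$$

Suppose that $N_0(t)<\chi t$; the other case is identical. Consider a round $s\in(t/2,t]$. Arm $z(1)$ has already been pulled at least $t/3$ times. By (21) and (8) at horizon $t$, its index is at most

$$\mu_0+2\sqrt{3/t}+3Q/\sqrt t\le\mu_0+7Q/\sqrt t .$$

Let $w:=\|z(0)\|_{V_s^{-1}}\le1/8$. Choose a vector $a$ with $a^\top z(0)=1$ and $a^\top z(1)=0$. By the Cauchy–Schwarz inequality,

$$w^{-2}\le a^\top V_sa\le\chi t+O(\sqrt t)\le4\chi s,$$

so $w\sqrt s\ge10Q'$. Apply (9) at horizon $s$ with $n=\lceil\max\{w^{-2},\sqrt s/Q'\}\rceil$. This gives

$$\beta_s(w)\ge\min\Big\{\frac{\sqrt s\,w^2}{2Q'},\ \frac12\Big\}\ge4w .$$

By (21), the index of $z(0)$ is at least $\mu_0+2w\ge\mu_0+20Q'/\sqrt t$. So $z(1)$ is never pulled in $(t/2,t]$. This is impossible, because the other arms have only $\chi t+O(\sqrt t)$ pulls in total. The claim (22) follows.

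**Step 2: one outlier traps the policy.** Let $n_j:=\lfloor J/(8\Delta_j)\rfloor=\Theta(\sqrt T)$. Let $\mathcal T_j$ be the set of rounds in $(\chi n_j/2,\,n_j]$ in which the quiet path pulls $z(0)$. By (22), $|\mathcal T_j|\ge\chi n_j/2$. For large $M$, the sets $\mathcal T_j$ are disjoint.

Suppose the only outlier up to round $T$ occurs at $\tau\in\mathcal T_j$. Write $N_i:=N_i(\tau)$, so that

$$N_0,N_1\ge\chi\tau,\qquad N_0+N_1\le\tau,\qquad8\Delta_j\le J/\tau\le17\Delta_j/\chi. \tag{23}$$

We show by induction that $y_j$ is pulled in every round $t\in(\tau,T]$. Assume this for the rounds before $t$, and put $v_j:=2^j$. Then $V_t=V^\circ+E$, where $0\preceq E\preceq O(\sqrt\tau)I$ and, for some $m\ge0$,

$$V^\circ=N_0\,z(0)z(0)^\top+N_1\,z(1)z(1)^\top+m\,z(v_j)z(v_j)^\top .$$

Since $V^\circ\succeq\Omega(\tau)I$ and $J=O(\tau)$, we have $J\|V_t^{-1}-(V^\circ)^{-1}\|_{\rm op}=O(\tau^{-1/2})$. By (21), uniformly in $t$, $\tau$ and $v\in[0,2^k]$,

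$$\widehat\theta_t^\top z(v)=\mu_0+\phi(v)+o(1),\qquad\phi(v):=-J\,z(v)^\top(V^\circ)^{-1}z(0).$$

The affine function $\phi$ is the least squares line through $(0,-J/N_0)$, $(1,0)$ and $(v_j,0)$, with weights $N_0$, $N_1$ and $m$. Its slope is

$$\phi'=J\,\frac{N_1+mv_j}{N_0N_1+m\big(N_0v_j^2+N_1(v_j-1)^2\big)}\in\Big[\frac J{\tau v_j},\ \frac J{N_0}\Big]. \tag{24}$$

Also $|\phi(0)|\le J/N_0$. By (23), $|\phi|\le C_1\Delta_j$ on $[0,2^k]$, where $C_1$ depends only on $Q$ and $k$. For large $M$, this is at most $\mu_0/2$. Hence, for every $i$,

$$\widehat\theta_t^\top y_i=\mu_0+\phi(2^i)-\Delta_i'+o(1),\qquad\tfrac12\Delta_i\le\Delta_i'\le\tfrac32\Delta_i .$$

We now compare $y_j$ with each other arm. Write $\|\cdot\|$ for $\|\cdot\|_{V_t^{-1}}$.

*Arms $z(0)$, $z(1)$ and $y_i$ with $i<j$.* Such an arm $x$ is a multiple, at most one, of some $z(v)$ with $0\le v\le v_j/2$. By (23) and (24),

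$$\widehat\theta_t^\top(y_j-x)\ge\frac J{2\tau}-\frac32\Delta_j-o(1)\ge\frac{5J}{16\tau}-o(1).$$

By convexity, and since $\Delta_j\le\mu_0/4$,

$$\|x\|\le\|z(0)\|+\tfrac12\|z(v_j)\|\le\|z(0)\|+\tfrac23\|y_j\|.$$

So either $\|x\|\le\|y_j\|$, or $\|x\|\le3\|z(0)\|\le3/\sqrt{\chi\tau}$. In the first case, the bonus of $x$ is no larger than that of $y_j$. In the second case, apply (8) with $n=\lfloor\chi\tau/9\rfloor$, which is in range for large $M$. The bonus of $x$ is then at most $10Q\sqrt T/(\chi\tau)=J/(4\tau)$. In both cases, the index of $y_j$ exceeds that of $x$ by at least $J/(16\tau)-o(1)\ge\Delta_j/2-o(1)>0$.

*Arms $y_i$ with $i>j$.* Here $\|y_i\|\le2^k(\|z(0)\|+\|z(1)\|)\le2^{k+1}/\sqrt{\chi\tau}$. By (8) and (23), the bonus of $y_i$ is at most $C_2\Delta_j$, where $C_2$ depends only on $Q$ and $k$. The index of $y_i$ minus that of $y_j$ is therefore at most

$$\big(2C_1+C_2+\tfrac32-\tfrac M2\big)\Delta_j+o(1)<0 .$$

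This completes the induction.

**Step 3: adding up the traps.** For each $\tau\in\mathcal T_j$, the event in Step 2 has probability $q(1-q)^{T-1}\ge1/(2J^2)$ and causes regret at least $\Delta_jT/2$. These events are disjoint. For large $T$,

$$\mathfrak R(T)\ge\sum_{j=1}^k\frac{\chi n_j}2\cdot\frac1{2J^2}\cdot\frac{\Delta_jT}2\ge\frac{k\chi}{65D}\sqrt T>Q\sqrt T .$$

This contradicts $\mathfrak R(2T)\le Q\sqrt T$. ∎
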